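\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MDL}{\mathcal{MDL}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\idis}{\varovee}
\newcommand{\dep}[1]{\mathord{=}(#1)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\at}{at}
\DeclareMathOperator{\occ}{occ}
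\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Fail}{Fail}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Cost of Expressing Intuitionistic Disjunction\\ in Extended Modal Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hella, Luosto, Sano and Virtema proved that modal logic with intuitionistic disjunction and extended modal dependence logic define the same properties of teams. We give a quantitative form of this theorem. A modal formula with $d$ intuitionistic disjunctions can always be expressed with $2^{O(d2^{d/2})}$ occurrences of dependence atoms, and some formulas of modal depth one require $2^{\Omega(2^{d/2})}$ occurrences. Hence, if formulas are measured as trees, the worst-case cost of the translation is doubly exponential, although the converse translation is singly exponential. If the input may contain dependence atoms as well, the cost is triply exponential. This happens already for one intuitionistic disjunction of two formulas with one dependence atom each.
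\end{abstract}

\section{Introduction}

In the team semantics of Hodges \cite{Hod}, a formula is evaluated on a set of assignments. This makes it possible to say that one piece of information determines another. V\"a\"an\"anen \cite{Vaa} brought the idea to modal logic, where a team is a set of states. His \emph{modal dependence logic} $\MDL$ has atoms $\dep{p_1,\dots,p_k,q}$, which state that $q$ is a function of $p_1,\dots,p_k$ on the team. In the \emph{extended modal dependence logic} $\EMDL$ of Ebbing et al.\ \cite{EHM}, the arguments of these atoms may be any formulas of basic modal logic $\ML$. Another way to strengthen $\ML$ is to add the \emph{intuitionistic disjunction} $\varphi\idis\psi$, which holds in a team if $\varphi$ or $\psi$ does. The resulting logic is called $\ML(\idis)$.

Hella, Luosto, Sano and Virtema \cite{HLSV} proved that the two extensions are equally expressive. Over finitely many proposition symbols, both define exactly the nonempty classes that are downward closed and closed under team $k$-bisimulation for some $k$. They also showed that the exponential translation from $\EMDL$ to $\ML(\idis)$ cannot be made subexponential. Their translation in the other direction adapts an argument of Huuskonen and Yang. It passes through Hintikka formulas, and its output has non-elementary size. No lower bound is given for this direction.

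Analogous characterizations have since been obtained for modal logic with Boolean negation \cite{KMSV} and with inclusion atoms \cite{HS}. The dimension method of \cite{HLSV} was developed by Hella, Luosto and V\"a\"an\"anen \cite{HLV}. L\"uck and Vilander \cite{LV} proved exponential lower bounds for defining several kinds of atoms in the existential fragment of propositional team logic. The closest work on defining $\idis$ from atoms is that of Yang \cite{Yan}. She proved that no fixed context of propositional dependence logic defines $\idis$, and Barbero \cite{Bar} extended this to atoms with compound arguments. These two results do not bound the size of translations that may depend on the disjuncts.

In this paper we determine the cost of the translation from $\ML(\idis)$ to $\EMDL$. Let $c(d)$ be the least number such that every $\ML(\idis)$-formula with at most $d$ occurrences of $\idis$ has an $\EMDL$-equivalent with at most $c(d)$ occurrences of dependence atoms. We prove that
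\[
 2^{\Omega(2^{d/2})}\le c(d)\le 2^{O(d2^{d/2})},
 \qquad\text{whence}\qquad
 \log_2\log_2 c(d)=\frac d2+O(\log d).
\]
The upper bound uses only constancy atoms and does not increase modal depth. The lower bound allows atoms of any arity and any amount of basic modal logic, and it is attained by formulas of size $O(d)$ and modal depth one. Thus the optimal translation of formulas of size $n$ has worst-case size $2^{2^{\Theta(n)}}$. Size always means the size of the syntax tree, without sharing of subformulas.

The theorem of \cite{HLSV} implies that $\EMDL$ is closed under $\idis$. This closure property turns out to be more expensive still. We exhibit two $\MDL$-formulas of size $O(n)$ and modal depth two whose intuitionistic disjunction needs $2^{\Omega(2^{2^n})}$ occurrences of dependence atoms. We also prove a triply exponential upper bound.

A doubly exponential upper bound, namely $c(d)\le2^{O(4^d)}$, can be extracted from \cite{HLSV} by using a syntactic normal form and only minimal counterexamples. Our exponent $d/2$ needs a different translation. The main work, however, is the lower bound. It is out of reach of the dimension estimates of \cite{HLSV}, since one dependence atom can have arbitrarily large upper dimension. Instead, we analyse how a formula can fail on a team of three states and apply methods of communication complexity. From that field we borrow a lemma of Kaibel and Weltge \cite{KW}, and a use of the Cauchy--Schwarz inequality familiar from Babai, Nisan and Szegedy \cite{BNS}.

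\section{Background}

This section fixes the logics and the measures of size, and collects the known facts that we need.

\subsection{Syntax and team semantics}

The formulas of $\ML$ are built from literals $p,\neg p$ by $\land$, $\lor$, $\Diamond$ and $\Box$. The logic $\ML(\idis)$ has the additional connective $\idis$. The logic $\EMDL$ has instead the \emph{dependence atoms} $\dep{\alpha_1,\dots,\alpha_k,\beta}$, where $k\ge0$ and $\alpha_1,\dots,\alpha_k,\beta\in\ML$. We call these simply \emph{atoms}, and \emph{constancy atoms} if $k=0$. In $\MDL$ their arguments must be proposition symbols. The logic with both extensions is $\EMDL(\idis)$. For $\alpha\in\ML$, let $\alpha^1=\alpha$, and let $\alpha^0$ be the negation normal form of $\neg\alpha$.

\begin{definition}
Let $K=(W,R,V)$ be a Kripke model and $T\subseteq W$ a \emph{team}. Write $R[T]$ for the set of successors of states in $T$. Omitting $K$ from the notation, we define:
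\begin{itemize}
\item $T\models p$ iff $T\subseteq V(p)$, and $T\models\neg p$ iff $T\cap V(p)=\emptyset$;
\item $T\models\varphi\land\psi$ iff $T\models\varphi$ and $T\models\psi$;
\item $T\models\varphi\idis\psi$ iff $T\models\varphi$ or $T\models\psi$;
\item $T\models\varphi\lor\psi$ iff $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$;
\item $T\models\Box\varphi$ iff $R[T]\models\varphi$;
\item $T\models\Diamond\varphi$ iff $S\models\varphi$ for some $S\subseteq R[T]$ containing a successor of each state in $T$;
\item $T\models\dep{\alpha_1,\dots,\alpha_k,\beta}$ iff any two states of $T$ that agree on $\alpha_1,\dots,\alpha_k$ in Kripke semantics also agree on $\beta$.
\end{itemize}
We write $\varphi\equiv\psi$ if $\varphi$ and $\psi$ hold in the same teams of all models.
\end{definition}

The following facts are standard, and each is proved by a routine induction; see \cite{Vaa,Sev,HLSV}.

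\begin{proposition}\label{basic}
Let $\varphi\in\EMDL(\idis)$.
\begin{enumerate}
\item The empty team satisfies $\varphi$.
\item (Downward closure.) If $T\models\varphi$ and $S\subseteq T$, then $S\models\varphi$.
\item (Flatness.) If $\varphi\in\ML$, then $T\models\varphi$ iff $\varphi$ is true at every state of $T$.
\item Whether $T\models\varphi$ depends only on the submodel generated by $T$, restricted to the proposition symbols of $\varphi$.
\end{enumerate}
\end{proposition}

We will often use two immediate consequences, in which $\alpha\in\ML$:
\begin{align}
T\models\alpha\lor\varphi
 &\iff \{w\in T\mid w\not\models\alpha\}\models\varphi,\label{guard}\\
\{w_1,\dots,w_k\}\models\Diamond\varphi
 &\iff \{s_1,\dots,s_k\}\models\varphi\text{ for some }s_1,\dots,s_k\text{ with }w_iRs_i.\label{diamond}
\end{align}

\subsection{Size, normal form and dimension}

The \emph{size} $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. A literal has size $1$, and an atom has size $1$ plus the sizes of its arguments. Thus $|\alpha^0|=|\alpha|$. We write $\md(\varphi)$ for the modal depth, counting modalities inside atoms. The numbers of occurrences of $\idis$ and of atoms in $\varphi$ are $\occ(\varphi)$ and $\at(\varphi)$, respectively.

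\begin{definition}
For $\varphi\in\EMDL(\idis)$ and $d\in\mathbb N$, let
\begin{align*}
\cost(\varphi)&=\min\{\at(\chi)\mid\chi\in\EMDL,\ \chi\equiv\varphi\},\\
c(d)&=\sup\{\cost(\varphi)\mid\varphi\in\ML(\idis),\ \occ(\varphi)\le d\}.
\end{align*}
\end{definition}

\begin{proposition}[\cite{Sev,LoV}]\label{nf}
Every $\varphi\in\ML(\idis)$ is equivalent to a formula $\alpha_1\idis\dots\idis\alpha_m$, where $1\le m\le2^{\occ(\varphi)}$ and each $\alpha_i$ is an $\ML$-formula with $|\alpha_i|\le|\varphi|$ and $\md(\alpha_i)\le\md(\varphi)$.
\end{proposition}

\begin{proof}
Each of $\land,\lor,\Diamond,\Box$ distributes over $\idis$. Hence we can take the formulas obtained by selecting one disjunct at every occurrence of $\idis$.
\end{proof}

A team is \emph{critical} for $\varphi$ if it does not satisfy $\varphi$, but all its proper subteams do. The \emph{lower dimension} of $\varphi$ in the sense of \cite{HLSV} is the largest cardinality of a critical team. Its \emph{upper dimension} is the largest number of maximal teams satisfying $\varphi$ in one model.

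Two models with teams are \emph{team $k$-bisimilar} if every state of either team is $k$-bisimilar to a state of the other. Section 3 of \cite{HLSV} establishes the following.

\begin{proposition}[\cite{HLSV}]\label{char}
Fix a finite nonempty set of proposition symbols and $k\in\mathbb N$. A nonempty class of models with teams is definable by an $\ML(\idis)$-formula of modal depth at most $k$ iff it is downward closed and closed under team $k$-bisimulation.
\end{proposition}

\section{Translating $\ML(\idis)$ into $\EMDL$}

In this section we prove the upper bound. Let $g(d)=3(d+3)2^{d/2}$.

\begin{theorem}\label{upper}
Let $\varphi\in\ML(\idis)$ and $d=\occ(\varphi)$. There is an $\EMDL$-formula $\varphi^*\equiv\varphi$, containing only constancy atoms and no new proposition symbols, such that
\[
 \md(\varphi^*)\le\md(\varphi),\qquad
 \at(\varphi^*)\le d\,2^{g(d)},\qquad
 |\varphi^*|\le2^{g(d)}|\varphi|.
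\]
\end{theorem}

The translation adds disjuncts from $\ML$ one at a time.

\begin{lemma}\label{step}
Let $\psi\in\EMDL$ and $\psi\equiv\alpha_1\idis\dots\idis\alpha_m$, where $m\ge1$ and $\alpha_i\in\ML$. For every $\beta\in\ML$, the formula $\psi\idis\beta$ is equivalent to
\[
 \psi':=\bigl(\dep{\beta}\lor(\beta\land\psi)\bigr)\land
 \bigwedge_{i=1}^m\bigl((\beta\land\alpha_i^0)\lor\psi\bigr).
\]
Moreover, $\at(\psi')+1\le(m+1)(\at(\psi)+1)$. If $\psi$, $\beta$ and all $\alpha_i$ have size at most $N$, then $|\psi'|\le6(m+1)N$.
\end{lemma}

\begin{proof}
Given a team $T$, let $S$ be the set of its states that satisfy $\beta$, and let $S_i$ be the set of its states that satisfy $\beta\land\alpha_i$.

The first conjunct of $\psi'$ holds iff $S=T$ or $S\models\psi$. Indeed, either condition clearly suffices. Conversely, the states of $T\setminus S$ must go to the constancy atom. If there are any, no state of $S$ can go there, and so $S\models\psi$. By \eqref{guard}, the conjunct with index $i$ holds iff $(T\setminus S)\cup S_i\models\psi$.

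If $T\models\psi$, all these conditions hold by downward closure. If $T\models\beta$, they hold because $S=T$ and $S_i\models\alpha_i$. Assume then that $T\models\psi'$ and $T\not\models\beta$. Then $S\models\psi$, so $S\models\alpha_i$ for some $i$. Thus $S_i=S$, and the conjunct with index $i$ gives $T\models\psi$.

Finally, $\at(\psi')=1+(m+1)\at(\psi)$, and $|\psi'|\le(m+1)(3N+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We use induction on $\varphi$. The translation leaves literals unchanged and commutes with $\land,\lor,\Diamond,\Box$. These steps preserve the bounds, since $g$ is increasing.

Let $\varphi=\psi\idis\theta$. By symmetry we may assume that $\occ(\theta)\le\occ(\psi)$. By Proposition \ref{nf}, $\theta\equiv\beta_1\idis\dots\idis\beta_s$ with $s\le2^{\occ(\theta)}\le2^{(d-1)/2}$. Start from $\psi^*$ and the normal form of $\psi$, and add $\beta_1,\dots,\beta_s$ by $s$ applications of Lemma \ref{step}. Let $\varphi^*$ be the result. It is equivalent to $\varphi$, and it meets the requirements on the kind of atoms, the symbols and the modal depth.

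In each application $m+1\le2^{\occ(\psi)}+s\le2^d$, and the $\ML$-formulas involved have size at most $|\varphi|$. Initially $|\psi^*|\le2^{g(d-1)}|\varphi|$ and $\at(\psi^*)+1\le d\,2^{g(d-1)}$. Each application multiplies these two bounds by at most $2^{d+3}$. The claim follows, as
\[
 g(d-1)+(d+3)s\le4(d+3)2^{(d-1)/2}\le g(d).\qedhere
\]
\end{proof}

\section{A lower bound for one intuitionistic disjunction}

We now show how to turn any formula with a large critical team into a disjunction that is expensive in $\EMDL$. For $\delta\in\EMDL(\idis)$, choose distinct proposition symbols $q,r$ not occurring in $\delta$, and put
\[
 \widehat\delta:=\Box(q\lor\delta)\idis\bigl(r\lor\Box(\neg q\lor\delta)\bigr).
\]

\begin{theorem}\label{lower}
There is an absolute constant $m_0$ such that the following holds for every integer $m\ge m_0$. If $\delta\in\EMDL(\idis)$ has a critical team with $m$ states, then $\cost(\widehat\delta)\ge2^{m/2000}$.
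\end{theorem}

The proof has three parts. First we trace the failure of an $\EMDL$-formula on a critical team to one of its subformulas. Then we prove three combinatorial estimates. Finally we construct a random team on which $\widehat\delta$ fails, and show that each subformula of an equivalent $\EMDL$-formula rarely accounts for this failure, unless that formula has many atoms.

\subsection{Locating the failure of a formula}

Fix $\chi\in\EMDL$ and a model $K=(W,R,V)$. A \emph{node} of $\chi$ is an occurrence of a subformula that is neither inside an atom nor in the scope of a modality. A node that is not a conjunction or a disjunction is a \emph{leaf}. Thus a leaf is a literal, an atom, or a formula beginning with $\Diamond$ or $\Box$.

A leaf is \emph{active} if it is or contains an atom. A node $\xi_1\lor\xi_2$ is an \emph{active disjunction} if $\at(\xi_1)>0$ and $\at(\xi_2)>0$. There are at most $\at(\chi)$ active leaves. Every active disjunction is a branching point of the tree formed by the paths from the root to these leaves. Hence there are also at most $\at(\chi)$ active disjunctions.

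\begin{definition}
We assign a set $W_\xi\subseteq W$ to each node $\xi$, starting from $W_\chi=W$. For $j\in\{1,2\}$, put
\[
 W_{\xi_j}=
 \begin{cases}
 W_\xi&\text{if }\xi=\xi_1\land\xi_2,\\
 \{w\in W_\xi\mid\{w\}\not\models\xi_{3-j}\}&\text{if }\xi=\xi_1\lor\xi_2.
 \end{cases}
\]
The node $\xi$ \emph{refutes} a team $T$ if $T\subseteq W_\xi$ and $T\not\models\xi$. A node $\xi_1\lor\xi_2$ \emph{properly refutes} $T$ if it refutes $T$ and each of $\xi_1,\xi_2$ is satisfied by some singleton subteam of $T$.
\end{definition}

\begin{lemma}\label{locate}
Let $T$ be a team of $K$.
\begin{enumerate}
\item If a node of $\chi$ refutes $T$, then $T\not\models\chi$.
\item Assume that $T$ is critical for $\chi$ and $|T|\ge2$. Then an active leaf refutes $T$, or $|T|\ge3$ and an active disjunction properly refutes $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to see that if a node refutes $T$, then so does its parent. This is clear when the parent is a conjunction. If $\xi_1$ refutes $T$ and the parent is $\xi_1\lor\xi_2$, then by downward closure no nonempty subteam of $T$ satisfies $\xi_2$. Hence $T\not\models\xi_1\lor\xi_2$. The case of $\xi_2$ is symmetric.

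(ii) The root refutes $T$. Let $\xi$ be a deepest node that does. By (i), $\xi$ refutes no proper subteam of $T$, so $T$ is critical for $\xi$. By flatness, $\xi\notin\ML$. Thus, if $\xi$ is a leaf, it is active. Also, $\xi$ is not a conjunction, since one of the conjuncts would refute $T$.

Assume that $\xi=\xi_1\lor\xi_2$. By Proposition \ref{basic}(i), $T$ satisfies neither disjunct. As $\xi_j$ does not refute $T$, we have $T\not\subseteq W_{\xi_j}$ for $j=1,2$. This means that $\xi$ properly refutes $T$.

Suppose that one disjunct, say $\xi_2$, is in $\ML$. Take $w\in T$ with $w\models\xi_2$. Since $T\setminus\{w\}\models\xi$, \eqref{guard} gives $T\models\xi$, a contradiction. So $\xi$ is active.

Suppose finally that $|T|=2$. Each of the two singletons satisfies a disjunct, and each disjunct is satisfied by a singleton. The singletons can therefore be assigned to different disjuncts, and again $T\models\xi$. So $|T|\ge3$.
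\end{proof}

\subsection{Rectangles and disjoint sets}

Let $M=\{1,\dots,m\}$. A \emph{rectangle} is a set $\cA\times\cB$ with $\cA,\cB\subseteq\cP(M)$. We use two probability distributions, in both of which the elements of $M$ are treated independently.

The distribution $\nu$ is uniform on the $3^m$ pairs $(X,Y)$ of disjoint subsets of $M$. The distribution $\mu$ on triples $(A,B,C)$ of subsets of $M$ is given, for each $i\in M$, by the following table.
\[
\begin{array}{c|ccccc}
\text{sets containing }i& A,B&\text{none}&A,C&B,C&C\\ \hline
\text{probability}&1/9&2/9&2/9&2/9&2/9
\end{array}
\]
Under $\mu$ we always have $A\cap B\cap C=\emptyset$. The weights are chosen so that $A$ and $B$ are \emph{independent}, each containing $i$ with probability $1/3$.

The first lemma and its proof are due to Kaibel and Weltge \cite[proof of Theorem 1]{KW}.

\begin{lemma}\label{kw}
Let $N\subseteq M$ and $\cA,\cB\subseteq\cP(N)$. If $|P\cap Q|\ne1$ for all $P\in\cA$ and $Q\in\cB$, then $\cA\times\cB$ contains at most $2^{|N|}$ pairs of disjoint sets.
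\end{lemma}

\begin{proof}
Write $\#(\cA,\cB)$ for the number of these pairs. We use induction on $|N|$, the case $N=\emptyset$ being trivial. Fix $i\in N$. Let $\cA_0=\{P\in\cA\mid i\notin P\}$ and $\cA_1=\{P\setminus\{i\}\mid i\in P\in\cA\}$, and define $\cB_0,\cB_1$ likewise. Then
\[
 \#(\cA,\cB)=\#(\cA_0,\cB_0)+\#(\cA_1,\cB_0)+\#(\cA_0,\cB_1).
\]
By the assumption, no disjoint pair lies in both $\cA_1\times\cB_0$ and $\cA_0\times\cB_1$. So a pair is counted at most twice on the right, and twice only if it lies in $\cA_0\times\cB_0$. The sum is therefore at most $\#(\cA_0\cup\cA_1,\cB_0)+\#(\cA_0,\cB_0\cup\cB_1)$. The induction hypothesis applies to both terms.
\end{proof}

The second lemma will deal with diamonds. For $E\subseteq M\times M$, let
\[
 \cD_E=\{(X,Y)\in\cP(M)^2\mid\text{for all }(i,j)\in E,\ i\in X\text{ or }j\in Y\}.
\]

\begin{lemma}\label{matching}
Let $h\ge1$ be an integer. Then $\cD_E$ is a union of at most $16^h$ rectangles, or it has probability at most $(2/3)^h$ both under $\nu$ and under the distribution of $(A,B)$ in $\mu$.
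\end{lemma}

\begin{proof}
Choose a maximal $E'\subseteq E$ such that the sets $\{i,j\}$ belonging to different pairs $(i,j)\in E'$ are disjoint. Under either distribution, the conditions imposed by the pairs in $E'$ are independent, and each has probability at most $2/3$. This settles the case $|E'|\ge h$.

Otherwise the set $I$ of elements occurring in $E'$ has fewer than $2h$ members, and every pair in $E$ has a component in $I$. Once $X\cap I$ and $Y\cap I$ are fixed, each condition defining $\cD_E$ concerns at most one of $X$ and $Y$. So each of the $4^{|I|}\le16^h$ choices cuts out a rectangle from $\cD_E$.
\end{proof}

The third lemma is the core of the argument.

\begin{lemma}\label{core}
Let $\cF\subseteq\cP(M)$ be closed under subsets, and let $\cA_C\times\cB_C$ be a rectangle for each $C\subseteq M$. Put
\[
 \cE=\{(A,B,C)\in\cP(M)^3\mid A\in\cA_C,\ B\in\cB_C,\ A\cap B\in\cF\}.
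\]
If $A\cap B\cap C=\emptyset$ for all $(A,B,C)\in\cE$, then $\mu(\cE)\le2\,(25/27)^{m/4}$.
\end{lemma}

\begin{proof}
Choose $C$ by including each element of $M$ with probability $2/3$. Given $C$, choose independently a uniformly random pair $(P,Q)$ of disjoint subsets of $C$, and two sets $S,S'\subseteq M\setminus C$, each including every element of $M\setminus C$ with probability $1/3$. The triples
\[
 (S\cup P,\,S\cup Q,\,C)\qquad\text{and}\qquad(S'\cup P,\,S'\cup Q,\,C)
\]
both have distribution $\mu$. Given $(C,P,Q)$, they are independent and identically distributed. Let $H$ be the event that both lie in $\cE$. By the Cauchy--Schwarz inequality, $\mu(\cE)^2\le\Pr[H]$.

Put $D=S\cap S'$ and $N=\{i\in M\mid D\cup\{i\}\in\cF\}$. Note that $N$ is determined by $D$. If $H$ occurs, then $S\in\cF$, and since $\cF$ is closed under subsets, $S\subseteq N$. Furthermore, $H$ implies
\begin{equation}\label{cross}
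 S\cup P\in\cA_C\quad\text{and}\quad S'\cup Q\in\cB_C.
\end{equation}

Consider first the outcomes with $|N|\le m/2$. Condition on $D$ alone. The elements of $M$ remain independent. An element of $D$ is certainly in $S$. An element $i\notin D$ is in $S$ with conditional probability at least $\Pr[i\in S\setminus S']=2/27$. Hence $S\subseteq N$ has conditional probability at most $(25/27)^{m-|N|}$, and
\[
 \Pr[H\text{ and }|N|\le m/2]\le(25/27)^{m/2}.
\]

Consider then the outcomes with $|N|>m/2$. Condition on $C,S,S'$, and also on $P\setminus N$ and $Q\setminus N$. The pair $(P\cap N,Q\cap N)$ is uniform among the disjoint pairs of subsets of $C\cap N$. Condition \eqref{cross} says that it lies in $\cA\times\cB$, where
\begin{align*}
 \cA&=\{P_0\subseteq C\cap N\mid S\cup(P\setminus N)\cup P_0\in\cA_C\},\\
 \cB&=\{Q_0\subseteq C\cap N\mid S'\cup(Q\setminus N)\cup Q_0\in\cB_C\}.
\end{align*}
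Suppose that $P_0\cap Q_0=\{i\}$ for some $P_0\in\cA$ and $Q_0\in\cB$. The corresponding members of $\cA_C$ and $\cB_C$ intersect in $D\cup\{i\}$, which belongs to $\cF$ because $i\in N$. Together with $C$ they form a triple in $\cE$ whose three sets contain $i$, contrary to the assumption.

By Lemma \ref{kw}, the conditional probability of \eqref{cross} is thus at most $(2/3)^{|C\cap N|}\le(2/3)^{|C|-m/2}$. The expectation of $(2/3)^{|C|}$ is $(7/9)^m$, so
\[
 \Pr[H\text{ and }|N|>m/2]\le(3/2)^{m/2}(7/9)^m=(49/54)^{m/2}\le(25/27)^{m/2}.
\]
Adding the two estimates, we get $\mu(\cE)^2\le2(25/27)^{m/2}$.
\end{proof}

\subsection{A random team of three states}

Let $\delta$ have a critical team $\{w_1,\dots,w_m\}$ with $m\ge320$ states in a model $K_0$. We build a model $K$ from two disjoint copies of $K_0$. The copies of $w_i$ are $u_i$ and $v_i$, respectively. For all $A,B,C,X,Y\subseteq M$, we add distinct new states $e_1(A,X)$, $e_2(B,Y)$ and $e_3(C)$ with the following sets of successors:
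\begin{align*}
 e_1(A,X)&:\quad\{u_i\mid i\notin A\}\cup\{v_i\mid i\notin X\},\\
 e_2(B,Y)&:\quad\{u_i\mid i\notin B\}\cup\{v_i\mid i\notin Y\},\\
 e_3(C)&:\quad\{u_i\mid i\notin C\}\cup\{v_i\mid i\in M\}.
\end{align*}
We make $q$ true exactly in the second copy, and $r$ true exactly at the states $e_3(C)$. The other symbols keep their values in the copies and are false at the new states.

We abbreviate the new states by $e_1,e_2,e_3$, and put $T=\{e_1,e_2,e_3\}$. So $T$ is a function of $(A,B,C,X,Y)$. By Proposition \ref{basic}(iv), each of the teams $\{u_i\mid i\in I\}$ and $\{v_i\mid i\in I\}$ satisfies $\delta$ iff $I\ne M$. By \eqref{guard}, $T$ satisfies the first disjunct of $\widehat\delta$ iff $A\cap B\cap C\neq\emptyset$, and the second iff $X\cap Y\ne\emptyset$. Thus
\begin{equation}\label{target}
 T\not\models\widehat\delta\iff A\cap B\cap C=\emptyset\ \text{ and }\ X\cap Y=\emptyset.
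\end{equation}
Similarly, if $A\cap B$, $A\cap C$ and $B\cap C$ are nonempty, then every proper subteam of $T$ satisfies the first disjunct.

The two conditions in \eqref{target} have different roles. The second will be hard to verify for a modal leaf, and the first for a disjunction. Put $h=\lfloor m/320\rfloor$ and $\varepsilon=(2/3)^h$. Since $m\ge320h$ and $(27/25)^{80}>384$, we have
\begin{equation}\label{numbers}
 (8/9)^m\le\varepsilon,\qquad16^h(2/3)^m\le\varepsilon,\qquad256^h(25/27)^{m/4}\le\varepsilon.
\end{equation}

We begin with the subteam $\{e_1,e_2\}$. Call a set of pairs \emph{simple} if it has the form $\{(A,B)\in\cA\times\cB\mid A\cap B\in\cF\}$, where $\cF$ is closed under subsets. Rectangles are simple, and the intersection of two simple sets is simple. For fixed $X$ and $Y$, write
\[
 \Fail(\eta)=\{(A,B)\in\cP(M)^2\mid\{e_1,e_2\}\not\models\eta\}.
\]

\begin{lemma}\label{pairs}
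Fix $X,Y\subseteq M$. Let $\eta\in\EMDL$ and $\at(\eta)\le t$, where $t\ge1$. There are at most $3t\cdot16^h$ simple subsets of $\Fail(\eta)$ that cover $\Fail(\eta)$ up to a set of $\mu$-probability at most $t\varepsilon$.
\end{lemma}

\begin{proof}
If $\{e_1,e_2\}\not\models\eta$, then one of the singletons fails $\eta$, or the team is critical. By Lemma \ref{locate}, applied to $\eta$, the set $\Fail(\eta)$ is therefore the union of two rectangles and of the sets
\[
 \{(A,B)\mid e_1,e_2\in W_\lambda\}\cap\Fail(\lambda),
\]
where $\lambda$ ranges over the active leaves of $\eta$. The first set in this intersection is a rectangle. So it suffices to cover each $\Fail(\lambda)$, up to probability $\varepsilon$, by at most $16^h$ simple subsets.
\begin{itemize}
\item Let $\lambda=\Box\theta$. We have $R[\{e_1,e_2\}]=\{u_i\mid i\notin A\cap B\}\cup\{v_i\mid i\notin X\cap Y\}$. This team depends only on $A\cap B$, and it grows when $A\cap B$ shrinks. By downward closure of $\theta$, the set $\Fail(\lambda)$ is itself simple.

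\item Let $\lambda=\Diamond\theta$. Call a pair of states $(s_1,s_2)$ \emph{good} if $\{s_1,s_2\}\models\theta$. By \eqref{diamond}, $\lambda$ fails iff there is no good pair with $e_1Rs_1$ and $e_2Rs_2$. For pairs in which $s_1$ or $s_2$ is one of the $v_i$, this condition involves at most one of $A$ and $B$. Hence $\Fail(\lambda)$ is the intersection of a rectangle with $\cD_E$, where $E=\{(i,j)\mid(u_i,u_j)\text{ is good}\}$. Lemma \ref{matching} gives the claim.

\item Let $\lambda=\dep{\alpha_1,\dots,\alpha_k,\beta}$. For $y\in\{0,1\}^k$ and $z\in\{0,1\}$, let $\cA_{y,z}$ consist of those $A$ for which $(\alpha_1,\dots,\alpha_k,\beta)$ has the truth values $(y,z)$ at $e_1$. Let $\cB_{y,z}$ consist of those $B$ for which it has the values $(y,1-z)$ at $e_2$. Then $\Fail(\lambda)=\bigcup_{y,z}\cA_{y,z}\times\cB_{y,z}$. The families $\cA_{y,z}$ are pairwise disjoint, and so are the families $\cB_{y,z}$. Discard the rectangles with $\Pr[A\in\cA_{y,z}]<\varepsilon$. As $A$ and $B$ are independent, their total probability is at most $\varepsilon\sum_{y,z}\Pr[B\in\cB_{y,z}]\le\varepsilon$. At most $1/\varepsilon\le16^h$ rectangles remain.\qedhere
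\end{itemize}
\end{proof}

For the rest of the section, let $\chi\in\EMDL$ be equivalent to $\widehat\delta$, and let $t=\at(\chi)$. We have $t\ge1$ by flatness, since $\widehat\delta$ has critical teams with three states. Choose $(A,B,C)$ according to $\mu$ and, independently, $(X,Y)$ according to $\nu$.

\begin{lemma}\label{modal}
A leaf $\lambda$ of $\chi$ that begins with a modality refutes $T$ with probability at most $2\varepsilon$.
\end{lemma}

\begin{proof}
Fix $A,B,C$. Let $\cG$ be the set of all $(X,Y)\in\cP(M)^2$ for which $\lambda$ refutes $T$. By Lemma \ref{locate}(i) and \eqref{target}, all pairs in $\cG$ are disjoint. By Lemma \ref{kw}, every rectangle contained in $\cG$ thus has $\nu$-probability at most $(2/3)^m$. Note also that the condition $T\subseteq W_\lambda$ defines a rectangle.

Let $\lambda=\Box\theta$. Every $v_i$ is a successor of $e_3$, so $R[T]$ does not depend on $(X,Y)$. Hence $\cG$ is a rectangle, and $\nu(\cG)\le(2/3)^m$.

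Let $\lambda=\Diamond\theta$. This time call $(s_1,s_2)$ good if $\{s_1,s_2,s_3\}\models\theta$ for some successor $s_3$ of the fixed state $e_3$. By \eqref{diamond}, $T\not\models\lambda$ iff there is no good pair with $e_1Rs_1$ and $e_2Rs_2$. For pairs in which $s_1$ or $s_2$ is one of the $u_i$, this condition involves at most one of $X$ and $Y$. So $\cG$ is the intersection of a rectangle with $\cD_E$, where $E=\{(i,j)\mid(v_i,v_j)\text{ is good}\}$. By Lemma \ref{matching}, $\nu(\cG)\le\varepsilon+16^h(2/3)^m$.

In both cases \eqref{numbers} gives $\nu(\cG)\le2\varepsilon$. Now average over $A,B,C$.
\end{proof}

\begin{lemma}\label{split}
A node $\xi=\xi_1\lor\xi_2$ of $\chi$ properly refutes $T$ with probability at most $10370\,t^2\varepsilon$.
\end{lemma}

\begin{proof}
Fix $X,Y$. Let $\cG$ be the set of all $(A,B,C)\in\cP(M)^3$ for which $\xi$ properly refutes $T$. By Lemma \ref{locate}(i) and \eqref{target}, $A\cap B\cap C=\emptyset$ for every triple in $\cG$. We claim that a triple is in $\cG$ iff
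\begin{itemize}
\item[(a)] $T\subseteq W_\xi$;
\item[(b)] each of $\xi_1,\xi_2$ is satisfied by a singleton subteam of $T$; and
\item[(c)] for each of the six ordered partitions $(T_1,T_2)$ of $T$ into nonempty parts, $T_1\not\models\xi_1$ or $T_2\not\models\xi_2$.
\end{itemize}
Necessity is clear. For sufficiency, assume (b) and $T\models\xi$. By downward closure, $T\models\xi$ is witnessed by two disjoint teams. If one of them is empty, we can move into it a state provided by (b). So (c) fails.

Choose the two singletons in (b), and one alternative for each partition in (c). This writes $\cG$ as a union of $3^2\cdot2^6=576$ sets, each defined by a conjunction of conditions on proper subteams of $T$. For fixed $C$, the conditions on subteams other than $\{e_1,e_2\}$ involve at most one of $A$ and $B$. Together they define a rectangle $\cA_C\times\cB_C$. The only possible conditions on $\{e_1,e_2\}$ are $(A,B)\in\Fail(\xi_1)$ and $(A,B)\in\Fail(\xi_2)$.

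Replace $\Fail(\xi_1)$ and $\Fail(\xi_2)$ by the unions of simple subsets given by Lemma \ref{pairs}. These subsets do not depend on $C$. It follows that, up to probability $2t\varepsilon$, the set $\cG$ is covered by at most $576(3t\cdot16^h)^2$ sets $\cE$ of the form considered in Lemma \ref{core}. Each of them is contained in $\cG$, and therefore satisfies the hypothesis of that lemma. By \eqref{numbers},
\[
 \mu(\cG)\le2t\varepsilon+576\cdot9t^2\cdot256^h\cdot2\,(25/27)^{m/4}\le10370\,t^2\varepsilon.
\]
Now average over $X,Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{target}, the random team $T$ never satisfies $\chi$. Each of $A\cap B$, $A\cap C$ and $B\cap C$ is empty with probability at most $(8/9)^m$. So $T$ is critical for $\chi$ with probability at least $1-3\varepsilon$.

If a leaf that is an atom refutes $T$, then it also refutes a subteam with two states. By Lemma \ref{locate}(i), this cannot happen when $T$ is critical. Hence, by Lemma \ref{locate}(ii), a critical $T$ is refuted by an active leaf that begins with a modality, or properly refuted by an active disjunction. There are at most $t$ nodes of each kind. Lemmas \ref{modal} and \ref{split} now give
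\[
 1\le3\varepsilon+2t\varepsilon+10370\,t^3\varepsilon\le2^{15}t^3\varepsilon.
\]
Thus $t\ge2^{-5}(3/2)^{\lfloor m/320\rfloor/3}$. Since $\log_2(3/2)/960>1/2000$, this is at least $2^{m/2000}$ for all $m$ above an absolute constant.
\end{proof}

\section{The cost of the translations}

To apply Theorem \ref{lower}, we need short formulas with large critical teams.

\subsection{Two exponentials for $\ML(\idis)$}

\begin{example}\label{exone}
For $n\ge1$, let $\delta_n=\bigvee_{i=1}^n(p_i\idis\neg p_i)$. Consider a model whose states are the $2^n$ valuations of $p_1,\dots,p_n$. The formula $\delta_n$ is equivalent to the intuitionistic disjunction of the clauses $p_1^{y_1}\lor\dots\lor p_n^{y_n}$, where $y\in\{0,1\}^n$. Each clause is false at exactly one state, and each state falsifies one clause. So a team satisfies $\delta_n$ iff it omits a state, and the team of all $2^n$ states is critical.
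\end{example}

\begin{theorem}\label{double}
For all sufficiently large $d$,
\[
 2^{2^{d/2}/4000}\le c(d)\le d\cdot2^{3(d+3)2^{d/2}}.
\]
In particular, $\log_2\log_2c(d)=d/2+O(\log d)$. For $\ML(\idis)$-formulas of size at most $n$, the worst-case size of a smallest equivalent $\EMDL$-formula is $2^{2^{\Theta(n)}}$. Both lower bounds are attained at modal depth one.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. The formula $\widehat{\delta_n}$ has size $O(n)$, modal depth one, and $2n+1$ occurrences of $\idis$. By Theorem \ref{lower} and Example \ref{exone}, $\cost(\widehat{\delta_n})\ge2^{2^n/2000}$ for large $n$. Since $|\chi|\ge\at(\chi)$ for every $\chi$, this gives the lower bound on size. For $c(d)$, take $n=\lfloor(d-1)/2\rfloor\ge d/2-1$.
\end{proof}

\begin{remark}
If the modal depth may grow, three proposition symbols suffice for the lower bounds. Put $\delta'_1=p\idis\neg p$ and $\delta'_{n+1}=(p\idis\neg p)\lor\Box\delta'_n$. For each $x\in\{0,1\}^n$, take a path of $n$ states along which $p$ has the values $x$. As in Example \ref{exone}, the $2^n$ initial states form a critical team for $\delta'_n$.

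On the other hand, it is essential that formulas are trees. The translation of Theorem \ref{upper} applies Lemma \ref{step} at most $d2^{d/2}$ times, and each application creates $O(2^d|\varphi|)$ new subformulas. So $\varphi^*$ has only $2^{O(d)}|\varphi|$ distinct subformulas.
\end{remark}

The characterization in Proposition \ref{char} can also be given a bound, which depends neither on $k$ nor on the number of proposition symbols.

\begin{corollary}
Let $\cK$ be a nonempty class of models with teams over a finite nonempty set of proposition symbols. Assume that $\cK$ is downward closed, is closed under team $k$-bisimulation, and has at most $m$ maximal teams in each model. Then $\cK$ is defined by an $\EMDL$-formula of modal depth at most $k$ with fewer than $m!$ occurrences of atoms, all of them constancy atoms. For every large $m$, there is such a class with $k=1$, over $O(\log m)$ symbols, that requires at least $2^{m/8000}$ occurrences of atoms.
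\end{corollary}

\begin{proof}
By Propositions \ref{char} and \ref{nf}, $\cK$ is defined by some $\alpha_1\idis\dots\idis\alpha_s$ with $\alpha_i\in\ML$ and $\md(\alpha_i)\le k$. Choose $s$ minimal, so that no $\alpha_i$ entails another. In a disjoint union of models witnessing these non-entailments, the truth sets of the $\alpha_i$ are $s$ different maximal teams. Hence $s\le m$. Starting from $\alpha_1$ and applying Lemma \ref{step} $s-1$ times, we get a definition $\chi$ with $\at(\chi)+1\le s!$.

For the lower bound, choose $n$ with $2^{n+1}\le m<2^{n+2}$. By Proposition \ref{nf}, applied to its two disjuncts, $\widehat{\delta_n}$ has upper dimension at most $2^{n+1}$. Its cost is at least $2^{2^n/2000}\ge2^{m/8000}$.
\end{proof}

\subsection{Three exponentials for $\EMDL(\idis)$}

\begin{example}\label{extwo}
Let $\gamma_n=\Diamond\,\dep{p_1,\dots,p_n,p_{n+1}}$. Take a model with one state for each valuation in $\{0,1\}^{n+1}$. For every $f\colon\{0,1\}^n\to\{0,1\}$, add a state $w_f$ whose successors are the valuations $(x,f(x))$. A team $S$ of states $w_f$ satisfies $\gamma_n$ iff there is a function $f'$ such that every $f$ with $w_f\in S$ agrees with $f'$ on some argument. This says exactly that $w_{1-f'}\notin S$ for some $f'$. Hence the team of all $2^{2^n}$ states $w_f$ is critical.
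\end{example}

\begin{theorem}\label{triple}
There are $\MDL$-formulas $\varphi_n,\psi_n$ of size $n+O(1)$ and modal depth two, each containing one atom, such that
\[
 \log_2\log_2\cost(\varphi_n\idis\psi_n)=2^n+O(n).
\]
For $\EMDL(\idis)$-formulas of size at most $n$, the worst-case size of a smallest equivalent $\EMDL$-formula is $2^{2^{2^{\Theta(n)}}}$.
\end{theorem}

\begin{proof}
Let $\varphi_n$ and $\psi_n$ be the two disjuncts of $\widehat{\gamma_n}$. By Theorem \ref{lower} and Example \ref{extwo},
\[
 \cost(\varphi_n\idis\psi_n)\ge2^{2^{2^n}/2000}
\]
for large $n$. This gives both lower bounds.

For the upper bounds, we first remove the atoms by the equivalence of \cite{Vaa,EHM}:
\[
 \dep{\alpha_1,\dots,\alpha_k,\beta}\equiv
 \bigvee_{y\in\{0,1\}^k}\bigl(\alpha_1^{y_1}\land\dots\land\alpha_k^{y_k}\land(\beta^1\idis\beta^0)\bigr).
\]
This turns $\varphi_n\idis\psi_n$ into an $\ML(\idis)$-formula with $2^{n+1}+1$ occurrences of $\idis$. By Theorem \ref{upper}, the double logarithm of its cost is at most $2^n+O(n)$. An arbitrary formula of size at most $n$ becomes an $\ML(\idis)$-formula of size $2^{O(n)}$ with at most $2^n$ occurrences of $\idis$. Theorem \ref{upper} translates it into a formula of size $2^{g(2^n)+O(n)}$, which is at most $2^{2^{2^n}}$ for large $n$.
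\end{proof}

\section{Summary}

We have strengthened the equivalence of $\ML(\idis)$ and $\EMDL$ by determining its cost for formulas measured as trees. The translation from $\EMDL$ to $\ML(\idis)$ was known to cost one exponential. The translation back costs two, and the double logarithm of the worst-case number of atom occurrences needed for $d$ intuitionistic disjunctions is $d/2+O(\log d)$. Eliminating $\idis$ from formulas that already contain dependence atoms costs three exponentials, even if $\idis$ occurs only once.

Our bounds for $\log_2c(d)$ differ by a factor $O(d)$, and we do not know whether $c(d)=2^{\Theta(2^{d/2})}$. The lower bound also relies on downward closure, through Lemma \ref{locate} and the treatment of the modalities. It would be interesting to know whether independence or inclusion atoms in the target logic allow a shorter translation.

\end{document}
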